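# The Best Rank-One Approximation Ratio of a Real Tensor Space of Large Order and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi showed that the best rank-one approximation ratio of the space of real $n\times\cdots\times n$ tensors of order $m$ is at least $n^{-(m-1)/2}$. This bound is attained in every order when $n=1,2,4,8$, and it is known to be correct up to a factor depending only on $m$. We prove that it is not correct up to an absolute constant: the quotient of the ratio and the bound tends to infinity as $\min\{m,n\}\to\infty$. We also bound this quotient from above in terms of $\min\{m,n\}$ alone. Thus Qi's bound has the right order of magnitude on a family of these spaces if and only if $\min\{m,n\}$ is bounded on the family. The proof of divergence uses a recent theorem of Guo, Yao, and Zhou, and it gives no rate.

**Key words.** tensors, best rank-one approximation ratio, spectral norm, unfoldings, bounds

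## 1. Introduction

Best rank-one approximation is the basic step of greedy tensor decomposition. Qi [13] measured its worst case by the *best rank-one approximation ratio* of a tensor space, which is the least quotient of the spectral norm and the Frobenius norm on that space. Let $\mathrm{App}(m,n)$ denote this ratio for real $n\times\cdots\times n$ tensors of order $m$. Qi proved that
$$\mathrm{App}(m,n)\ge n^{-(m-1)/2}\tag{1.1}$$
and asked whether this is the true value.

Li, Nakatsukasa, Soma, and Uschmajew [11] showed that, for $m\ge3$, equality holds exactly when $n=1,2,4,8$. Few other values are known; one is $\mathrm{App}(3,3)=1/\sqrt7$ [1]. Random tensors show that (1.1) is off by at most a constant factor when $m=3$ [2], and by a factor $O(\sqrt{m\ln m})$ in general [9], [11], [15]. In the other direction, Pellegrino and Raposo [12] gained a factor $1+c(1+\log_2n)^{-4}$ for third order tensors with entries $\pm1$ and $n$ large. To our knowledge, it has remained open whether (1.1) is correct up to an absolute constant.

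We show that it is not, and we determine the families of pairs $(m,n)$ on which it is. The cases $n=2,4,8$ show the difficulty. There a large order gains nothing, so a proof has to use the order and the dimension together.

The idea is to start from a random rank-one tensor and move every factor slightly along its gradient. This gains an unbounded factor unless many contractions of the tensor have an unfolding, with at least two modes on each side, in which a part of rank $O(n)$ carries substantial weight. Most of the work goes into showing that, if (1.1) were correct up to a constant, one could find nearly extremal tensors without such parts.

In section 2 we state the main theorem and collect some elementary facts. In section 3 we prove the upper bound. Section 4 treats third order tensors, and it is the only place where the theorem of Guo, Yao, and Zhou [7] is invoked. In section 5 we show that few unfoldings can have rank $O(n)$ at the same time. In section 6 we apply this to nearly extremal tensors, and in section 7 we carry out the gradient step. Section 8 lists three open questions.

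## 2. General discussion

All tensors are real. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm of a matrix. The spectral norm $\sigma(\mathcal A)$ is the maximum of $|\langle\mathcal A,x_1\otimes\cdots\otimes x_m\rangle|$ over unit vectors $x_i$. Define
$$K(m,n)=n^{m-1}\mathrm{App}(m,n)^2.$$
Then (1.1) says that $K(m,n)\ge1$.

**Theorem 2.1.** *Let $r=\min\{m,n\}$.*

(a) *For every $L$ there is an $r_0$ such that $K(m,n)\ge L$ whenever $r\ge r_0$.*

(b) *For all $m$ and $n$, we have $K(m,n)\le20\,r\ln(1+4r)$.*

Each step of the greedy rank-one update algorithm removes at least the fraction $\mathrm{App}(m,n)^2$ of the squared residual [13]. Hence, as $r\to\infty$, the algorithm halves the residual of every tensor in $o(n^{m-1})$ steps. By duality [3], the largest quotient of the nuclear norm and the Frobenius norm is $o(n^{(m-1)/2})$.

Let $I$ be a finite set of modes, and let $H_I=\bigotimes_{i\in I}\mathbb R^n$. For $\mathcal A\in H_I$, $S\subsetneq I$, and unit vectors $x=(x_i)_{i\in S}$, put
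$$s(\mathcal A)=n^{|I|-1}\sigma(\mathcal A)^2,\qquad \mathcal A^x=n^{|S|/2}\mathcal A(x,\cdot)\in H_{I\setminus S}.$$
Random unit vectors are always independent and uniform. Thus $\mathbb E\|\mathcal A^x\|^2=\|\mathcal A\|^2$.

A *cut* is a nonempty proper subset $S$ of $I$. The unfolding $\mathcal A_{(S)}$ is $\mathcal A$ viewed as a matrix in $H_S\otimes H_{I\setminus S}$, and $G_S(\mathcal A)=\mathcal A_{(S)}\mathcal A_{(S)}^\top$. Let $\mathcal A=\sum_e\lambda_eu_e\otimes v_e$ be the singular value decomposition of this unfolding. For $t>0$, the *truncation* $\mathcal A_{S,t}$ is the sum of the terms with $n\lambda_e^2>t$. It can be obtained from $\mathcal A$ by an orthogonal projection of $H_S$, and also by one of $H_{I\setminus S}$. Clearly,
$$\operatorname{rank}(\mathcal A_{S,t})_{(S)}\le n\|\mathcal A_{S,t}\|^2/t,\qquad \|(\mathcal A-\mathcal A_{S,t})_{(S)}\|_{\rm op}^2\le t/n.\tag{2.1}$$

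**Proposition 2.2.**

(a) *We have $K(|I\setminus S|,n)\|\mathcal A^x\|^2\le s(\mathcal A^x)\le s(\mathcal A)$. In particular, $\|\mathcal A^x\|^2\le s(\mathcal A)$, and $K(m,n)$ is nondecreasing in $m$.*

(b) *If $I$ is partitioned into nonempty sets $S_1,\dots,S_j$ and $u_i\in H_{S_i}$ are unit vectors, then $\langle\mathcal A,u_1\otimes\cdots\otimes u_j\rangle^2\le s(\mathcal A)\,n^{1-j}$.*

(c) *We have $s(\mathcal A_{S,t})\le s(\mathcal A)^2/t$.*

(d) *A polynomial in $j$ random unit vectors, of degree at most four in each and bounded by $c$, has variance at most $16jc^2/(n-1)$ for $n\ge2$.*

*Proof.* The inequalities in (a) follow from the definitions, and averaging over $x$ gives the monotonicity.

Part (b) is the fiber argument behind (1.1). Splitting $u_i$ into fibers writes it as a sum of rank-one tensors whose norms add up to at most $n^{(|S_i|-1)/2}$.

For (c), take unit rank-one tensors $x\in H_S$ and $y\in H_{I\setminus S}$. By the Cauchy–Schwarz inequality and (a),
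$$|\langle\mathcal A_{S,t},x\otimes y\rangle|\le\sqrt{n/t}\sum_e|\lambda_e\langle u_e,x\rangle|\,|\lambda_e\langle v_e,y\rangle|\le\sqrt{n/t}\;s(\mathcal A)\,n^{-|I|/2}.$$

For (d), Bernstein's inequality on great circles bounds each partial gradient by $4c$. Now apply the Poincaré inequality on the product of the spheres. □

From section 4 on, $n$ runs through a sequence $n_\nu\to\infty$, and a "tensor" is a sequence of tensors of fixed order indexed by $\nu$. We fix a free ultrafilter on the indices, so that every bounded sequence of numbers has a limit. The symbols $\lim$, $O$, and $o$ refer to this limit, and estimates need only hold on a set of indices in the ultrafilter. Limits in any other parameter are taken afterwards.

## 3. An upper bound

*Proof of Theorem 2.1(b).* We may assume that $n\ge2$. Consider the Clifford algebra of $\mathbb R^n$, with $x^2=\|x\|^2$ and its standard orthonormal basis. A product of unit vectors has norm one. By the Cartan–Dieudonné theorem, it equals, up to sign, a product of at most $n$ unit vectors, with the same parity of the number of factors [10, Chapter I]. We can pad such a product with factors $x^2=1$. Hence there is a $j$ with $1\le j\le r$ such that every product of $m$ unit vectors is, up to sign, a product of $j$ unit vectors.

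Let $g$ be a standard Gaussian element of the algebra. Let $\mathcal A$ and $\mathcal B$ be the tensors of the multilinear forms $\langle g,x_1\cdots x_m\rangle$ and $\langle g,x_1\cdots x_j\rangle$. Then $\mathbb E\|\mathcal A\|^2=n^m$ and $\sigma(\mathcal A)\le\sigma(\mathcal B)$.

We bound $\sigma(\mathcal B)$ by the usual net argument [15]. The sphere has a $1/(2j)$-net with at most $(1+4j)^n$ points. So $\sigma(\mathcal B)$ is at most twice the largest absolute value of $N\le(1+4j)^{jn}$ standard Gaussian variables. Such a variable $\xi$ satisfies $\mathbb Ee^{\xi^2/4}=\sqrt2$, and therefore
$$\mathrm{App}(m,n)^2\,n^m\le\mathbb E\,\sigma(\mathcal A)^2\le16\ln(\sqrt2N)\le20\,rn\ln(1+4r).\qquad\square$$

## 4. Third order tensors

For a positive semidefinite matrix $M$ on $\mathbb C^a\otimes\mathbb C^b$, let $h(M)$ be the maximum of $\langle x\otimes y,M(x\otimes y)\rangle$ over complex unit vectors $x,y$. The next result is the two-party case of [7, Theorem 1]. As reported there, Nilsson independently found the multiplicativity property on which it rests.

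**Theorem 4.1** (Guo, Yao, and Zhou). *Let $M_i$ be finitely many positive semidefinite matrices on $\mathbb C^{a_i}\otimes\mathbb C^{b_i}$ with $\|M_i\|_{\rm op}\le1$. Regard $\bigotimes_iM_i$ as a matrix on $(\bigotimes_i\mathbb C^{a_i})\otimes(\bigotimes_i\mathbb C^{b_i})$. Then $h(\bigotimes_iM_i)\le\prod_ih(M_i)^{1/2}$.*

Call a third order tensor $\mathcal T$, of any format, *regular* if $\|\mathcal T\|=O(1)$, its three unfoldings have operator norm $O(n^{-1/2})$, and $\sigma(\mathcal T)=O(n^{-1})$. If $j$ regular tensors are contracted along a path, each sharing one index with the next, then the result has Frobenius norm
$$O(n^{-(j-1)/2}),\tag{4.1}$$
since each new tensor acts through one of its unfoldings.

A *Möbius ladder with $q$ rungs* is the number obtained by placing $2q$ third order tensors on a cycle and contracting each with its two neighbors and with the opposite tensor.

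**Lemma 4.2.** *A Möbius ladder of regular tensors with $q\ge3$ rungs is $O(n^{3/4-q})$.*

*Proof.* Number the tensors $\mathcal T_1,\dots,\mathcal T_{2q}$ along the cycle. Let $X=\mathcal T_2$. Let $Y$ be the contracted path $\mathcal T_4,\dots,\mathcal T_{q+1}$, and let $Z$ be the contracted path $\mathcal T_{q+3},\dots,\mathcal T_{2q}$. Each of $\mathcal T_1,\mathcal T_3,\mathcal T_{q+2}$ shares one index with each of $X,Y,Z$. Order their modes accordingly, and let $\mathcal K$ be their Kronecker product, a third order tensor. All remaining indices join $Y$ to $Z$; collect them into one index $e$. By (4.1), the ladder has absolute value
$$\Big|\sum_e\mathcal K(X,Y_e,Z_e)\Big|\le\sigma(\mathcal K)\|X\|\|Y\|\|Z\|=\sigma(\mathcal K)\,O(n^{3-q}).$$

For $i=1,3,q+2$, let $M_i=cn\,G_{\{1,2\}}(\mathcal T_i)$, with a constant $c>0$ such that $\|M_i\|_{\rm op}\le1$. Separating real and imaginary parts gives $h(M_i)\le4cn\,\sigma(\mathcal T_i)^2=O(1/n)$. By Theorem 4.1, $(cn)^3\sigma(\mathcal K)^2=O(n^{-3/2})$. Hence $\sigma(\mathcal K)=O(n^{-9/4})$. □

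**Lemma 4.3.** *Fix $0<\varepsilon\le1$. Let $\mathcal T$ have format $n\times n\times N$, with $N$ arbitrary, $\|\mathcal T\|=1$, and $\sigma(\mathcal T)^2\le(1+\varepsilon)/n^2$. Then $R=nG_{\{1,2\}}(\mathcal T)$ has only $o(n)$ eigenvalues above $6\varepsilon^{1/3}$.*

*Proof.* Contracting any one mode of $\mathcal T$ with a unit vector leaves a matrix of rank at most $n$. Hence $\mathcal T$ is regular. Define the partial transpose $R^\Gamma$ by $R^\Gamma_{ab,a'b'}=R_{ab',a'b}$, and let $Q=R+R^\Gamma$. We identify $\mathbb R^n\otimes\mathbb R^n$ with the $n\times n$ matrices. For unit vectors $x,y$,
$$R(x\otimes y)=n\,\mathcal T(\cdot,\cdot,\mathcal T(x,y,\cdot)),\qquad R^\Gamma(x\otimes y)=n\,\mathcal T(\cdot,y,\cdot)\,\mathcal T(x,\cdot,\cdot)^\top.$$
Both matrices have operator norm at most $2/n$, and so Frobenius norm at most $2/\sqrt n$. It follows that $\|R\|_{\rm op},\|R^\Gamma\|_{\rm op}\le2$. Since $\operatorname{tr}R=n$, we also have $\|R^\Gamma\|^2=\|R\|^2\le2n$.

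We first bound the largest eigenvalue $t>0$ of $Q$. Let $W$ be a unit eigenvector. Then $|x^\top Wy|=|\langle W,Q(x\otimes y)\rangle|/t$, so $\|W\|_{\rm op}\le4/(t\sqrt n)$.

The matrix $\Delta=\frac{2(1+\varepsilon)}n\mathrm{Id}-Q$ equals its partial transpose, and its quadratic form is nonnegative on every $x\otimes y$. Its partial trace $\Delta_1$ over the second mode is therefore positive semidefinite, and $\operatorname{tr}\Delta_1=2\varepsilon n$. Evaluate the quadratic form at $Wy\otimes y$ for a standard Gaussian vector $y$ and take expectations. This gives
$$0\le2\langle W,\Delta W\rangle+\operatorname{tr}(\Delta_1WW^\top)\le2\Big(\frac4n-t\Big)+\frac{32\varepsilon}{t^2}.$$
Hence $\lim t\le(16\varepsilon)^{1/3}<3\varepsilon^{1/3}$.

For odd $q\ge3$, with subscripts taken modulo $q$,
$$\operatorname{tr}(R^\Gamma)^q=n^q\sum_{a,b,c}\prod_{i=1}^q\mathcal T_{a_ib_{i+1}c_i}\mathcal T_{a_{i+1}b_ic_i}.$$
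Because $q$ is odd, the indices $a_i,b_i$ link the $2q$ factors into a single cycle, and the indices $c_i$ join opposite factors. By Lemma 4.2, the trace is $O(n^{3/4})$.

Consider the measures $\frac1n\sum_\lambda\lambda^2\delta_\lambda$, where $\lambda$ runs over the eigenvalues of $R^\Gamma$. They have mass at most two and are supported in $[-2,2]$. All odd moments of their weak limit vanish, so that limit is symmetric. Since $R^\Gamma\preceq Q$, the limit has no mass above $(16\varepsilon)^{1/3}$. Consequently $R^\Gamma$ has only $o(n)$ eigenvalues below $-3\varepsilon^{1/3}$. The conclusion follows from $R=Q-R^\Gamma\preceq3\varepsilon^{1/3}\mathrm{Id}-R^\Gamma$. □

## 5. Unfoldings of small rank

Fix a set $I$ of $k$ modes. The tensors in $H_I$ of norm $O(1)$, modulo those of norm $o(1)$, form a Hilbert space $\mathbf H$ with inner product $\lim\langle\cdot,\cdot\rangle$. This is the ultraproduct of the spaces $H_I$ [8].

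Call $\mathcal A$ *tame* if $s(\mathcal A)=O(1)$, and let $\mathbf F\subset\mathbf H$ be the closure of the subspace of tame tensors. For a cut $S$, let $\mathbf L_S$ be the closure of the subspace of tensors whose $S$-unfolding has rank $O(n)$. Let $\Pi_S=\Pi_{I\setminus S}$ be the orthogonal projection onto $\mathbf L_S$. Then
$$\mathcal A_{S,t}\to\Pi_S\mathcal A\quad\text{in }\mathbf H\text{ as }t\downarrow0.\tag{5.1}$$
Indeed, the truncations lie in $\mathbf L_S$ and converge because their increments are orthogonal. By (2.1), the inner product of $\mathcal A-\mathcal A_{S,t}$ with a fixed tensor of $S$-rank $O(n)$ is $O(\sqrt t)$.

We record three consequences.

(i) If $\mathcal A_{(S)}$ has nuclear norm $O(\sqrt n)$, then $\|\mathcal A-\mathcal A_{S,t}\|^2=O(\sqrt t)$. Hence $\mathcal A\in\mathbf L_S$.

(ii) By Proposition 2.2(c), $\Pi_S\mathbf F\subset\mathbf F$. The truncations at $S$ of tame tensors are tame, and they are dense in $\Pi_S\mathbf F$.

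(iii) Suppose that $S$ and $I\setminus S$ are each divided into two nonempty groups, so that $u_e$ and $v_e$ become matrices. If $\mathcal A$ is tame, then
$$\mathcal A_{S,t}=\sqrt n\sum_eU_e\otimes V_e,\qquad U_e=\mathcal A(\cdot,v_e),\quad V_e=\frac{v_e}{\sqrt n}=\frac{\mathcal A(u_e,\cdot)}{\sqrt n\,\lambda_e}.\tag{5.2}$$
The third order tensors $\mathcal U=(U_e)_e$ and $\mathcal V=(V_e)_e$ are regular. Indeed, by Proposition 2.2(b), grouping the modes of $\mathcal A$ into three sets gives a regular tensor. Both $\mathcal U$ and $\mathcal V$ arise from such a tensor by applying an operator of norm $O(1)$ to one mode.

Two cuts $S,T$ *cross* if the four *cells*
$$C_1=S\cap T,\quad C_2=S\setminus T,\quad C_3=T\setminus S,\quad C_4=I\setminus(S\cup T)$$
are nonempty. Part (c) of the next theorem is modeled on the count of minimum cuts of a graph by Dinitz, Karzanov, and Lomonosov [4], where the analogous rules for crossing cuts hold.

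**Theorem 5.1.** *The following statements hold on $\mathbf F$.*

(a) *The projections $\Pi_S$ commute.*

(b) *If $S$ and $T$ cross, then $\Pi_{S\triangle T}\Pi_S\Pi_T=0$, and $\Pi_C\Pi_S\Pi_T=\Pi_S\Pi_T$ for each cell $C$.*

(c) *We have $\sum_S\|\Pi_S\mathcal A\|^2\le k^2\|\mathcal A\|^2$, where the sum is over all cuts.*

*Proof.* Let $\mathcal B$ be a truncation at $T$ of a tame tensor. For (a), it suffices by (ii) to show that $\Pi_S\mathcal B\in\mathbf L_T$. If $S$ and $T$ do not cross, we may pass to complements and assume that $S\subset T$. Truncation at $S$ then does not increase the $T$-rank, so (5.1) gives the claim.

Suppose that $S$ and $T$ cross. Let $\mathcal B^{(j)}$ be the tensor with $S$-unfolding $(nG_S(\mathcal B))^j\mathcal B_{(S)}$, for $j\ge1$. It is a contraction of $2j+1$ copies of $\mathcal B$. Split each copy at $T$ as in (5.2), with $\mathcal U$ carrying $C_1,C_3$ and $\mathcal V$ carrying $C_2,C_4$. The copies of $\mathcal U$ form a path with ends $C_1,C_3$, and the copies of $\mathcal V$ form a path with ends $C_2,C_4$. The tensor $\mathcal B^{(j)}$ is $n^{2j+1/2}$ times the contraction of these two paths over their indices $e$. By (4.1), its $T$-unfolding has nuclear norm $O(\sqrt n)$. Hence $\mathcal B^{(j)}\in\mathbf L_T$.

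Now let $\mathcal C$ be a truncation at $S\triangle T$ of a tame tensor. It splits into a factor carrying $C_1,C_4$ and a factor carrying $C_2,C_3$. These factors close the two paths into a Möbius ladder with $2j+2$ rungs. By Lemma 4.2,
$$\langle\mathcal B^{(j)},\mathcal C\rangle=n^{2j+1}\,O(n^{3/4-2j-2})=o(1).$$
Thus $\Pi_{S\triangle T}\mathbf F$ is orthogonal to every $\mathcal B^{(j)}$.

Choose a constant $c>\lim s(\mathcal B)$, and let $P_l=\mathrm{Id}-(\mathrm{Id}-nG_S(\mathcal B)/c)^l$. Acting on $H_S$, this defines an operator of norm at most one on $\mathbf H$. We have $\|P_l(\mathcal B-\mathcal B_{S,t})\|\le lt\|\mathcal B\|/c$, so $P_l\mathcal B=P_l\Pi_S\mathcal B$. Also $P_l\mathcal B_{S,t}\to\mathcal B_{S,t}$ as $l\to\infty$. Hence $P_l\mathcal B\to\Pi_S\mathcal B$, which shows that $\Pi_S\mathcal B$ lies in the closed span of the $\mathcal B^{(j)}$. This proves (a) and the first identity in (b).

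For the second identity, it is enough by symmetry to treat $C_1$. Let $\mathcal D$ be a truncation at $S$ of a tame tensor, written as in (5.2). Then
$$\mathcal D'=\mathcal D-\mathcal D_{C_1,t}=\sqrt n\sum_eU'_e\otimes V_e,$$
where $\sum_eU'_eU_e'^\top=G_{C_1}(\mathcal D')$ has operator norm at most $t/n$. The $T$-unfolding of $\mathcal D'$ is the same sum, read as a sum of Kronecker products. Therefore
$$\|\mathcal D'_{(T)}\|_{\rm op}\le\sqrt n\,\Big\|\sum_eU'_eU_e'^\top\Big\|_{\rm op}^{1/2}\Big\|\sum_eV_e^\top V_e\Big\|_{\rm op}^{1/2}=O(\sqrt{t/n}).$$
Since $\mathcal B$ has $T$-rank $O(n)$, we get $\langle\mathcal D',\mathcal B\rangle=O(\sqrt t)$. Letting $t\downarrow0$ gives $\Pi_T(\mathrm{Id}-\Pi_{C_1})\Pi_S=0$, as required.

For (c), decompose $\mathbf F$ into the joint eigenspaces of the $\Pi_S$. Fix a nonzero joint eigenspace and one mode. Let $\mathcal F$ be the family of cuts $S$ that avoid this mode and for which $\Pi_S$ is the identity on the eigenspace. By (b), if two members of $\mathcal F$ intersect and neither contains the other, then their intersection, union, and differences lie in $\mathcal F$, while their symmetric difference does not.

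Suppose that $S,T,U\in\mathcal F$ meet a set of three modes $\{1,2,3\}$ in $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$. Replace each of the three sets by its intersection with the union of the other two. The new sets lie in $\mathcal F$, meet $\{1,2,3\}$ as before, and no mode belongs to exactly one of them. Put $O=S\cap T\cap U$. Then $S\setminus O=S\setminus(T\cap U)$ lies in $\mathcal F$, and likewise $T\setminus O$ and $U\setminus O$ do. The first two of these sets cross, and the third is their symmetric difference. This is a contradiction.

So $\mathcal F\cup\{\emptyset\}$ shatters no set of three modes. The Sauer–Shelah lemma [14] gives $|\mathcal F|\le(k-1)+\binom{k-1}2=\binom k2$. Counting complements as well, at most $k^2$ of the projections are nonzero on each joint eigenspace. □

For $T\subset S$, let $\Gamma_T$ denote transposition in the modes of $T$, acting on matrices on $H_S$. Put $\Lambda_S(\mathcal B)=\lim n\|G_S(\mathcal B)\|_{\rm op}$.

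**Lemma 5.2.** *If $\mathcal B$ is tame, $S$ is a cut, and $\emptyset\ne T\subsetneq S$, then*
$$\big|\lim n\langle G_S(\mathcal B),\Gamma_TG_S(\mathcal B)\rangle\big|\le\min\{\Lambda_S(\mathcal B),\Lambda_T(\mathcal B)\}\,\|\Pi_T\mathcal B\|^2.$$

*Proof.* Let $a,b,c$ index $H_T$, $H_{S\setminus T}$, and $H_{I\setminus S}$. The inner product equals
$$\omega(\mathcal B)=\sum\mathcal B_{abc}\mathcal B_{a'b'c}\mathcal B_{a'bc'}\mathcal B_{ab'c'}.$$
This expression is symmetric in the three groups. In particular, it is also the inner product of $G_{I\setminus T}(\mathcal B)$ with one of its partial transposes. That matrix has norm $O(n^{-1/2})$, and replacing $\mathcal B$ by $\mathcal B_{T,t}$ changes it by $O(\sqrt{t/n})$. Hence $n\omega(\mathcal B)=n\omega(\mathcal B_{T,t})+O(\sqrt t)$.

For $U=S$ and for $U=T$, the Cauchy–Schwarz inequality gives
$$|\omega(\mathcal B_{T,t})|\le\|G_U(\mathcal B_{T,t})\|^2\le\|G_U(\mathcal B)\|_{\rm op}\|\mathcal B_{T,t}\|^2.$$
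Now let $t\downarrow0$. □

## 6. Nearly extremal tensors

In this section and the next, we suppose that Theorem 2.1(a) is false. Then $K(m_\nu,n_\nu)$ is bounded for some $m_\nu,n_\nu\to\infty$, and we use this sequence $n_\nu$. By Proposition 2.2(a), the numbers $K_m=\lim K(m,n)$ increase to a finite limit $K$.

Call a tensor *admissible* if $\lim\|\mathcal A\|=1$ and $\lim s(\mathcal A)\le K$. Unit tensors attaining $\mathrm{App}(m,n)$ are admissible, for every $m$. For an admissible $\mathcal A\in H_I$ and disjoint nonempty $S,T\subset I$, define
$$p(S,T)=\lim\,\mathbb E\,n\|G_S(\mathcal A^x)\|^2,$$
where $x$ consists of random unit vectors in the modes outside $S\cup T$. We have $0\le p(S,T)=p(T,S)\le K$. Averaging $G_S(\mathcal A^x)$ over $x_j$ has the same effect as leaving mode $j$ uncontracted. By Jensen's inequality, $p(S,T)$ therefore does not increase when $S$ or $T$ is enlarged.

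By Proposition 2.2(d), we can contract any proper subset of the modes with suitable unit vectors so that the result is admissible and has the same values of $p$ on the remaining modes. We call this *restricting* $\mathcal A$ to those modes.

**Lemma 6.1.** *There are numbers $\tau_j\to0$ such that, for every admissible $\mathcal A$ and every cut $S$ with $|S|\ge2$ and $|I\setminus S|\ge j$, we have $\mathcal A_{S,\tau_j}=0$ in $\mathbf H$. Consequently, $p(S,T)\le\tau_{|T|}$ whenever $|S|\ge2$.*

*Proof.* Let $\varepsilon_j=K/K_j-1+1/j$, which tends to zero. If $\varepsilon_j>1$, take $\tau_j=K+1$. Otherwise take $\tau_j=7\varepsilon_j^{1/3}$.

In the second case, let $P$ be the projection of $H_{I\setminus S}$ that produces $\mathcal A_{S,\tau_j}$, and let $D$ be its rank. Then $w=\|P\mathcal A\|^2\ge\tau_jD/n$. By Proposition 2.2(d), we can choose unit vectors $x$ in all but two modes of $S$ such that $\|\mathcal A^x\|^2=1+o(1)$ and $\|P\mathcal A^x\|^2=w+o(1)$.

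View $\mathcal T=\mathcal A^x/\|\mathcal A^x\|$ as a third order tensor with third mode $H_{I\setminus S}$. By Proposition 2.2(a), $\lim n^2\sigma(\mathcal T)^2\le K/K_j<1+\varepsilon_j$. The number $\|P\mathcal T\|^2$ is at most the sum of the $D$ largest eigenvalues of $G_{\{1,2\}}(\mathcal T)$, each of which is at most $2/n$. Lemma 4.3 now gives
$$w\le6\varepsilon_j^{1/3}D/n+o(1)\le\tfrac67w+o(1).$$
Hence $\lim w=0$. For the last assertion, restrict $\mathcal A$ to $S\cup T$. □

Lemma 6.1 concerns large sets $T$, whereas the gradient step needs sets of three modes. To pass from one to the other, let $I=A\cup B\cup J$ be a partition with $|A|=|B|=2$ and $|J|=M$. For $x=(x_j)_{j\in J}$, take the orthogonal Efron–Stein decomposition [5]
$$G_A(\mathcal A^x)=\sum_{X\subset J}G^X(x),$$
where $G^X$ depends only on the $x_j$ with $j\in X$ and has mean zero in each of them. Put $\mu(X)=\lim\mathbb E\,n\|G^X\|^2$. Then
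$$p(A,B\cup Z)=\sum_{X\cap Z=\emptyset}\mu(X)\qquad(Z\subset J).\tag{6.1}$$

**Lemma 6.2.** *Fix $0<\kappa<1/2$, and let $\mathcal M$ be the family of sets $X\subset J$ with $\kappa M\le|X|\le(1-\kappa)M$. There are numbers $\delta_M\to0$ with the following property. For every admissible $\mathcal A\in H_I$, we can discard at most a fraction $\delta_M$ of the sets of each size in $\mathcal M$ so that the remaining sets satisfy $\sum\mu(X)\le\delta_M$.*

*Proof.* We may assume that $M$ is large. Put $k=M+4$ and $\theta=e^{-\kappa^2M/8}$. Below, norms and inner products of tensors are taken in $\mathbf H$. For $X\in\mathcal M$ and $S=A\cup X$, define
$$w_X=\|\Pi_S\mathcal A\|^2,\qquad\mathcal P_X=\mathcal A_{S,\theta},\qquad d_X=\lim\frac{\operatorname{rank}(\mathcal P_X)_{(S)}}n.$$
By (2.1) and Theorem 5.1(c),
$$\theta d_X\le\|\mathcal P_X\|^2\le w_X,\qquad\sum_Xw_X\le k^2.\tag{6.2}$$
Discard $X$ if $w_X>\theta^{-1}\binom M{|X|}^{-1}$. This removes at most a fraction $k^2\theta$ of the sets of each size. From now on, $X$ and $Y$ denote sets in $\mathcal M$ that were not discarded.

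*Step 1: the ranks are spread out.* With $u=|X|/M$, we have $\binom M{|X|}^{-1}\le(M+1)u^{|X|}(1-u)^{M-|X|}$. Suppose that each element of $J$ is chosen independently with probability $u\in[\kappa,1-\kappa]$. The chosen set has a prescribed intersection with $Z\subset J$ with probability at most $(1-\kappa)^{|Z|}$. This is at most $\theta^8$ when $|Z|\ge\kappa M$. Summing over the sizes of $X$, we obtain
$$\sum_{X:\,X\cap Z=Z'}d_X\le k^2\theta^6\qquad(Z'\subset Z\subset J,\ |Z|\ge\kappa M).\tag{6.3}$$
In particular, each $d_X$ is at most $k^2\theta^6$.

*Step 2: the tensors $\mathcal P_X$ are almost orthogonal.* Let $S=A\cup X$ and $T=A\cup Y$ be distinct. Suppose first that $X\subset Y$. Let $u_e\in H_S$ and $v_f\in H_{I\setminus T}$ be the singular vectors retained in $\mathcal P_X$ and $\mathcal P_Y$. By Proposition 2.2(b) with three groups,
$$0\le\langle\mathcal P_X,\mathcal P_Y\rangle=\lim\sum_{e,f}\|\mathcal A(u_e,\cdot,v_f)\|^2\le Kd_Xd_Y.$$
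By (6.2), and (6.3) with $Z=Z'=X$, all ordered nested pairs together contribute at most $2Kk^4\theta^5$.

If $X$ and $Y$ are not nested, then $S$ and $T$ cross. Write $\mathcal P_X$ as in (5.2), using the four cells as groups. Proposition 2.2(b) gives $\|U_e\|_{\rm op}\le\sqrt{s(\mathcal A)}/n$ and $\|V_e\|_{\rm op}\le\sqrt{s(\mathcal A)/\theta}/n$. Hence
$$\lim\sqrt n\,\|(\mathcal P_X)_{(T)}\|_{\rm op}\le K\theta^{-1/2}d_X.$$
Let $C=S\cap T$. By Theorem 5.1(a) and (b), $\langle\mathcal P_X,\mathcal P_Y\rangle=\langle\mathcal P_X,\Pi_C\mathcal P_Y\rangle$. Truncating $\mathcal P_Y$ at $C$ does not increase its $T$-rank. So (5.1) gives
$$|\langle\mathcal P_X,\mathcal P_Y\rangle|\le K\theta^{-1/2}d_X\sqrt{d_Y}\,\|\Pi_C\mathcal P_Y\|\le K\theta^{-1}d_X\|\mathcal P_Y\|\,\|\Pi_C\mathcal P_Y\|.$$

Fix $Y$, and let $D_C$ be the sum of $d_X$ over those $X$ that give the cell $C$. By (6.2) and (6.3), $\sum_CD_C^2\le k^4\theta^5$. By Theorem 5.1(c), $\sum_C\|\Pi_C\mathcal P_Y\|^2\le k^2\|\mathcal P_Y\|^2$. The Cauchy–Schwarz inequality then bounds the sum over $X$ by $Kk^3\theta^{3/2}\|\mathcal P_Y\|^2$. All crossing pairs together thus contribute at most $Kk^5\theta^{3/2}$.

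For large $M$, the two contributions add up to at most one. The number $W=\sum_X\|\mathcal P_X\|^2$ then satisfies
$$W^2=\Big\langle\mathcal A,\sum_X\mathcal P_X\Big\rangle^2\le\Big\|\sum_X\mathcal P_X\Big\|^2\le W+1,$$
so $W\le2$.

*Step 3: the bound for $\mu(X)$.* Let $S=A\cup X$. The component $G^X$ is obtained from $G_S(\mathcal A)$ by applying the map $N\mapsto nx_j^\top Nx_j-\operatorname{tr}N$ in each mode $j\in X$. For an $n\times n$ matrix $N$,
$$\mathbb E(nx^\top Nx-\operatorname{tr}N)^2=\frac{n\langle N,N+N^\top\rangle-2(\operatorname{tr}N)^2}{n+2}\le\langle N,N+N^\top\rangle.$$
Inequalities between positive semidefinite forms are preserved by tensor products. Hence $\mu(X)\le\Phi(G_S(\mathcal A))$, where
$$\Phi(G)=\lim n\sum_{T\subset X}\langle G,\Gamma_TG\rangle$$
is a positive semidefinite quadratic form.

For $0<t<\theta$, put $\mathcal Q=\mathcal A_{S,t}-\mathcal P_X$. Then $G_S(\mathcal A)=G_S(\mathcal P_X)+G_S(\mathcal Q)+G'$, with $\Phi(G')\le2^Mt$. We have $\Lambda_S(\mathcal Q)\le\theta$ and $\Pi_S\mathcal Q=\mathcal Q$. Lemma 5.2 and Theorem 5.1(c) give
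$$\Phi(G_S(\mathcal Q))\le\theta\Big(\|\Pi_S\mathcal Q\|^2+\sum_{\emptyset\ne T\subset X}\|\Pi_T\mathcal Q\|^2\Big)\le\theta k^2w_X.$$

For $\mathcal P_X$, the term $T=\emptyset$ is at most $\tau_{\lceil\kappa M\rceil}\|\mathcal P_X\|^2$ by Lemma 6.1. If $\emptyset\ne T\subset X$ and $u\in H_T$ is a unit vector, then $\langle u,G_T(\mathcal P_X)u\rangle=\sum_e\|\mathcal A(u,\cdot,v_e)\|^2$, where $v_e$ runs over the retained singular vectors in $H_{I\setminus S}$. By Proposition 2.2(b), $\Lambda_T(\mathcal P_X)\le Kd_X\le Kk^2\theta^6$. Lemma 5.2 and Theorem 5.1(c) now give
$$\Phi(G_S(\mathcal P_X))\le(\tau_{\lceil\kappa M\rceil}+Kk^4\theta^6)\|\mathcal P_X\|^2.$$
Let $t\downarrow0$ and sum over $X$. Using $W\le2$, we get
$$\sum_X\mu(X)\le2k^4\theta+4(\tau_{\lceil\kappa M\rceil}+Kk^4\theta^6).$$
This bound does not depend on $\mathcal A$ and tends to zero as $M\to\infty$. □

**Proposition 6.3.** *Under the assumption of this section, there are admissible tensors $\mathcal A_\ell$ of order $\ell$, for $\ell$ in an infinite set, whose functions $p_\ell$ satisfy*
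$$\eta_\ell:=\max\{p_\ell(S,T):|S|\ge2,\ |T|\ge3\}\to0\qquad(\ell\to\infty).$$

*Proof.* Order the modes linearly. The *pattern* of $(S,T)$ records, in increasing order, which elements of $S\cup T$ belong to $S$. Given $\ell$, take an admissible tensor of sufficiently large order. By Ramsey's theorem, it has $\ell$ modes on which $p(S,T)$ depends only on the pattern, up to an error $1/\ell$. Let $\mathcal A_\ell$ be its restriction to these modes. Along a subsequence of $\ell$, the values converge for every pattern. By monotonicity of $p$, it suffices to show that the limit is zero for each pattern with $|S|=2$ and $|T|=3$.

Fix such a pattern, and write $S=A$ and $T=B\cup\{j\}$. Replace $j$ by a block $J$ of $M$ modes in the same position relative to $A\cup B$. For $Z\subset J$, the limit of $p_\ell(A,B\cup Z)$ depends only on $i=|Z|$; call it $a_i$. Restrict $\mathcal A_\ell$ to $A\cup B\cup J$. By (6.1) and inclusion–exclusion, its numbers $\mu(X)$ converge as $\ell\to\infty$ to
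$$\sum_{i=0}^{|X|}(-1)^i\binom{|X|}ia_{M-|X|+i}.$$
These limits are nonnegative for all $M$ and $X$, so $(a_i)$ is completely monotone. By Hausdorff's moment theorem [6, Chapter VII], there is a finite measure $\pi$ on $[0,1]$ with $a_i=\int(1-u)^i\,d\pi(u)$. The limit of $\mu(X)$ is then $\int u^{|X|}(1-u)^{M-|X|}\,d\pi(u)$.

This limit depends only on $|X|$. Hence the sets discarded in Lemma 6.2 carry limiting mass at most $\delta_Ma_0$, whichever sets they are. Therefore
$$\int\sum_{\kappa M\le i\le(1-\kappa)M}\binom Mi u^i(1-u)^{M-i}\,d\pi(u)\le(1+a_0)\delta_M.$$
Letting $M\to\infty$ shows that $\pi((\kappa,1-\kappa))=0$ for every $\kappa$. By Lemma 6.1, $a_i\to0$, so $\pi(\{0\})=0$. Thus $\pi$ is concentrated at $1$, and $a_1=0$, as required. □

## 7. The lower bound

*Proof of Theorem 2.1(a).* We keep the assumption of section 6 and derive a contradiction. Let $\mathcal A=\mathcal A_\ell$ be as in Proposition 6.3, and write $s=s(\mathcal A)$. The multilinear form
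$$f(x)=n^{(\ell-1)/2}\langle\mathcal A,x_1\otimes\cdots\otimes x_\ell\rangle$$
satisfies $|f(x)|\le\sqrt s\prod_i\|x_i\|$. Take random unit vectors $x_i$, and let $g_i$ be the gradient of $f$ with respect to $x_i$. Then $g_i=\mathcal A^{(x_j)_{j\ne i}}$. Hence $\|g_i\|^2\le s$, $\mathbb E\|g_i\|^2=\|\mathcal A\|^2$, and $\langle g_i,x_i\rangle=f(x)$.

For real $z$, put $y_i=x_i+(z/\ell)g_i$. Then
$$\prod_i\|y_i\|\le\exp\big(zf(x)+z^2s/(2\ell)\big).$$
Since $f(x)$ is bounded and $\mathbb Ef(x)^2=\|\mathcal A\|^2/n$, the function $F_\ell(z)=\lim\mathbb Ef(y)$ satisfies
$$|F_\ell(z)|\le\sqrt K\,e^{z^2K/(2\ell)}.\tag{7.1}$$
By multilinearity,
$$F_\ell(z)=\sum_{S\subset I}(z/\ell)^{|S|}c_S,\qquad c_S=\lim\mathbb E\,f\big((g_i)_{i\in S},(x_i)_{i\notin S}\big).$$
We have $|c_S|\le K^{(|S|+1)/2}$, $c_\emptyset=0$, and $c_S=1$ when $|S|=1$. If $|S|$ is even and positive, changing the sign of one $x_i$ with $i\in S$ shows that $c_S=0$.

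We claim that, for odd $q=|S|\ge5$,
$$|c_S|\le C_qK^{q/2}\eta_\ell^{1/4},\tag{7.2}$$
where $C_q$ depends only on $q$. Let $\mathcal B=\mathcal A^{(x_i)_{i\notin S}}\in H_S$. The expression to be averaged is $n^{(q-1)/2}\langle\mathcal B,\bigotimes_{i\in S}g_i\rangle$, and
$$g_i=n^{(q-1)/2}\mathcal B\big(\cdot,(x_j)_{j\in S\setminus\{i\}}\big).$$
Each $x_j$ with $j\in S$ occurs in $q-1$ of the vectors $g_i$. Its moment tensor of order $q-1$ is the sum over all pairings of the corresponding products of Kronecker deltas, divided by $n(n+2)\cdots(n+q-3)$.

The average over $(x_j)_{j\in S}$ is therefore a linear combination of terms $\langle\mathcal B,n^{(q-1)/2}\mathcal N\rangle$. The coefficients lie in $[0,1]$, and the number of terms depends only on $q$. Here $\mathcal N\in H_S$ is a contraction of $q$ copies of $\mathcal B$, indexed by $S$. For each $j\in S$, mode $j$ is free in copy $j$, and the other copies are contracted in pairs along mode $j$.

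These pairs define a $(q-1)$-regular multigraph on $S$. It is connected. Indeed, a component $C\ne S$ would have $|C|-1$ even because of a mode in $C$, and $|C|$ even because of a mode outside $C$. By regularity, the underlying graph is not a star, so it contains a path with three edges. Extend this path to a spanning tree and delete its middle edge. This divides $S$ into connected sets $S_1,S_2$, which we may label so that $|S_1|\ge2$ and $|S_2|\ge3$.

The contraction of a connected set of $j$ copies has norm at most $s^{j/2}n^{-(j-1)/2}$. To see this, add the copies one at a time, keeping the set connected. Each new copy keeps its free mode, so it acts through an unfolding, whose operator norm is at most $\sqrt{s/n}$. Thus $n^{(q-1)/2}\mathcal N$ has norm at most $s^{q/2}$. Its $S_1$-unfolding is a product of two such contractions, and so has nuclear norm at most $s^{q/2}\sqrt n$. By (2.1), for every $t>0$,
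$$|\langle\mathcal B,n^{(q-1)/2}\mathcal N\rangle|\le s^{q/2}\big(\|\mathcal B_{S_1,t}\|+\sqrt t\big).$$
Moreover, $t\|\mathcal B_{S_1,t}\|^2\le n\|G_{S_1}(\mathcal B)\|^2$. The limiting expectation of the right side is therefore at most $K^{q/2}(\sqrt{\eta_\ell/t}+\sqrt t)$. Taking the infimum over $t$ proves (7.2).

The coefficient of $z^q$ in $F_\ell$ has absolute value at most $K^{(q+1)/2}/q!$. It equals one for $q=1$ and vanishes for even $q$. By (7.2), it tends to zero as $\ell\to\infty$ for every $q\ge5$. Along a subsequence, the coefficient of $z^3$ tends to some number $c$. By dominated convergence and (7.1),
$$|z+cz^3|\le\sqrt K\qquad\text{for all real }z.$$
This is impossible, and the theorem is proved. □

## 8. Three open questions

1. How fast does $K(m,n)$ grow? Our argument gives no rate. Is $K(m,n)\ge c\min\{m,n\}$ for an absolute constant $c>0$? By Theorem 2.1(b), this would be sharp up to a logarithm.
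2. By Proposition 2.2(a) and Theorem 2.1(b), $\lim_{m\to\infty}K(m,n)$ is finite for every $n$. It equals one for $n=1,2,4,8$, and by Theorem 2.1(a) it tends to infinity with $n$. What are its other values?
3. For fixed $m\ge3$, do Gaussian tensors attain $\mathrm{App}(m,n)$ up to a factor $1+o(1)$ as $n\to\infty$?
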